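\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bX}{\mathbb X}
\newcommand{\bF}{\mathbb F}
\newcommand{\bS}{\mathbb S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\newcommand{\Epi}[2]{{#1}\mbox{-}\mathrm{epi}\,{#2}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\title{On cones that are $K$-epigraphs in more than one way}
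\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A maximal face $M$ of a closed, convex, pointed cone $C$ is called a pivot if $C$ is the $M$-epigraph of some map. One pivot says very little about $C$. We prove that two pivots, outside two degenerate cases, force $C$ to be a union of halves of a single matrix-fractional cone. Three or more independent pivots, no two of which add up to $C$, determine the cone completely. If $K$ is their intersection, then $C$ is the $K$-epigraph of a real, complex or quaternionic matrix-fractional map, or the product of $K$ with the exceptional symmetric cone. No symmetry, smoothness or algebraicity is assumed, and nothing is required of the other faces.
\end{abstract}

\noindent{\bf MSC2020 Subject Classification:} 52A20, 52A41, 17C20, 90C25

\section{Introduction}

\paragraph{Motivation}
For a cone $K\subset\bE_2$, the $K$-epigraph of $F:D\subset\bE_1\to\bE_2$ is
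\[
\Epi KF=\{(x,y)\in D\times\bE_2\mid y-F(x)\in K\}.
\]
Gissler and Hoheisel \cite{GH} ask for which $F$ the closed convex hull of $\gph F$ is a set of this kind. Their model is the map $X\mapsto\frac12XX^T$, treated by Burke et al.\ \cite{BGH}. Behind that example stands the Schur complement formula
\begin{equation}\label{eq:Schur}
\begin{pmatrix}A&X\\X^T&Y\end{pmatrix}\succeq0
\iff A\succeq0,\quad \rge X\subset\rge A,\quad Y\succeq X^TA^\dagger X .
\end{equation}
It presents the semidefinite cone as a $K$-epigraph, where $K$ is the face on which $A$ and $X$ vanish. Any principal block may serve as $A$, so the same cone is an epigraph in many ways. Cholesky elimination in an arbitrary order rests on this freedom. The epigraph of the {\em matrix-fractional function} $\frac12\mathrm{tr}(X^TA^\dagger X)$ \cite{BH} has it too. We therefore start from the set instead of the map and ask: {\em Which convex cones are $K$-epigraphs in more than one way?}

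The elimination of a single variable corresponds to a maximal face. We call a maximal face $M$ of a cone $C$ a {\em pivot} if $C$ is an $M$-epigraph. Every finite convex function of superlinear growth yields a cone with a pivot, and two pivots $M,N$ with $C=M+N$ are just as easy to produce (Example \ref{ex:one}). We call $M$ and $N$ {\em linked} if $C\ne M+N$. Our answer is that linked pivots force the formula on the right of \eqref{eq:Schur}, with a $K$-valued quadratic map in place of the outer product.

\paragraph{Related work}
For the calculus of $K$-convex maps see \cite{GH,Pen}. The order-theoretic description of the Schur complement, the {\em shorted operator}, is due to Krein \cite{Kre} and Anderson and Trapp \cite{AT}; Lemma \ref{lem:short} carries their basic rules over to general cones. Cones over the $K$-epigraphs of quadratic maps are the building blocks of Vinberg's theory of homogeneous cones \cite{Vin}.

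Symmetric cones have several characterizations. The Koecher--Vinberg theorem \cite{FK} and the results in \cite{BaH,BUW} assume a large automorphism group. Walsh \cite{Wal} and Roelands and Tiersma \cite{RT} assume an order-reversing bijection of the interior. Closest to our setting, Labardini-Fragoso et al.\ \cite{LNT} assume that the whole face lattice is modular. They obtain a topological classification outside three dimensions, and a linear one for cones of dimension six. In incidence geometry, Veronese varieties are characterized by axioms on all pairs of points \cite{DSV}. All these hypotheses are global. Ours concern two or three faces, and the resulting cones need not be homogeneous or semialgebraic, since $K$ is arbitrary. A combinatorial precedent for arguing from a few distinguished hyperplanes is the work of Kahn and Kung \cite{KK}. The algebra in Section \ref{sec:class} adapts the Peirce decomposition and the coordinatization of Jordan, von Neumann and Wigner, see \cite[Chapters IV and V]{FK}.

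\paragraph{Road map and contributions}
Section \ref{sec:prelim} collects facts on faces and a criterion for a map to be quadratic. Section \ref{sec:piv} introduces pivots and the matrix-fractional cones. The main results are the following.
\begin{itemize}
\item Theorem \ref{th:two} in Section \ref{sec:two} treats two linked pivots. Unless their intersection has codimension one in them, the cone is a union of copies of one half of a $2\times2$ matrix-fractional cone.
\item Theorem \ref{th:three} in Section \ref{sec:three} classifies, up to linear isomorphism, all cones with three or more independent, pairwise linked pivots.
\end{itemize}
Both theorems are equivalences. Section \ref{sec:cons} treats families that are not pairwise linked and returns to the convex hull question of \cite{GH}. The examples in Section \ref{sec:ex} show that the hypotheses are needed, and that two pivots do not give the conclusion that three give.

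\medskip\noindent{\em Notation:} $\bE$ is a Euclidean space. We write $\ri S$, $\lin S$, $\co S$ and $\cone S$ for the relative interior and the linear, convex and convex conical hulls of $S$. The real symmetric $r\times r$ matrices are $\bS^r$. The Hermitian $r\times r$ matrices over $\bF$ are $H^r(\bF)$, with semidefinite cone $H^r_+(\bF)$.

\section{Preliminaries}\label{sec:prelim}

All cones are closed, convex and pointed. Throughout, $C$ is a cone that spans $\bE$, and $c'\le c$ means $c-c'\in C$. For a cone $M$, we let $M^*$ be the set of linear functionals on $\lin M$ that are nonnegative on $M$. Such a functional is {\em strictly positive} if it is positive on $M\setminus\{0\}$.

We use the following facts from \cite[\S18]{Roc}. The smallest face of $C$ containing $c$ is
\[
\face(c)=\{c'\in C\mid c'\le\lambda c\text{ for some }\lambda>0\},
\]
and $c\in\ri\face(c)$. We write $K\vee L$ for the smallest face containing $K$ and $L$, so that $\face(c+c')=\face(c)\vee\face(c')$. A face $K$ satisfies $C\cap\lin K=K$. A cone is generated by its extreme rays, and its exposed rays are dense among these. A face is {\em maximal} if it is maximal among the faces other than $C$. Every face other than $C$ is annihilated by a nonzero element of $C^*$, so maximal faces are exposed.

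A map $F$ is {\em $M$-convex} on a convex set if $\lambda F(z)+(1-\lambda)F(x)-F(\lambda z+(1-\lambda)x)\in M$ for all $z,x$ in the set and $\lambda\in[0,1]$. For $F$ with values in $\lin M$, this means that $u\circ F$ is convex for all $u\in M^*$.

\begin{lemma}\label{lem:quad}
Let $H$ be a Euclidean space or a closed half-space, and let $F:H\to\lin M$ be continuous and $M$-convex. Let $V$ be a nonempty open set of recession directions of $H$. Assume that for each $v\in V$ there is an exposed ray $b_v$ of $M$ such that $F$ is $b_v$-convex on every half-line $x+\R_+v$ $(x\in H)$, and is not affine on at least one of them. If $v\mapsto b_v$ is not constant, then $F$ is a polynomial of degree at most two.
\end{lemma}
\begin{proof}
Write $b_v=\R_+m_v=M\cap\ker u_v$ with $u_v\in M^*$. Derivatives are taken in the sense of distributions on the interior of $H$. Fix $v\in V$, and let $Y$ be the subspace of all $v'$ for which $\partial_{v'}(u_v\circ F)$ is constant.

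Let $v'\in V$. If $b_{v'}=b_v$, the closed convex function $u_v\circ F$ is affine on all half-lines of direction $v'$. Their slopes agree by \cite[Theorem 8.5]{Roc}, so $v'\in Y$. If $b_{v'}\neq b_v$, then $u_v\circ F$ fails to be affine on one of them, so $v'\notin Y$. Thus $Y$ is a proper subspace, and $V\setminus Y$ spans the whole space.

We have $\partial_v^2F=\gamma\,m_v$ for a scalar distribution $\gamma$. For $v'\in V\setminus Y$ we have $u_{v'}(m_v)>0$ and
\[
u_{v'}(m_v)\,\partial_{v'}\gamma=\partial_v^2\,\partial_{v'}(u_{v'}\circ F)=0 .
\]
Hence $\gamma$ is constant. As $v$ ranges over an open set, all second derivatives of $F$ are constant.
\end{proof}

\section{Epigraphical faces and pivots}\label{sec:piv}

\begin{definition}[Epigraphical faces]
A face $K$ of $C$ is {\em epigraphical} if for every $c\in C$ there is $s\in C$ with $C\cap(c+\lin K)=s+K$. The point $s$ is unique, and $c_K:=c-s\in K$ is the {\em short} of $c$ to $K$.
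\end{definition}

\noindent
Equivalently, after choosing a complement $\bE_1$ of $\bE_2=\lin K$, we have $C=\Epi KF$ for some map $F:D\subset\bE_1\to\bE_2$. In \eqref{eq:Schur}, the short is the block $Y-X^TA^\dagger X$.

\begin{lemma}\label{lem:short}
A face $K$ is epigraphical if and only if $\{k\in K\mid k\le c\}$ has a greatest element for each $c\in C$. In that case this element is $c_K$, and the following hold:
\begin{itemize}
\item[a)] $(c+k)_K=c_K+k$ for $k\in K$, and $\face(c)\cap K=\face(c_K)$.
\item[b)] For any face $L$, the face $K\cap L$ is epigraphical in $L$, and $\lin K\cap\lin L=\lin(K\cap L)$.
\item[c)] If $L$ is epigraphical in $C$, then so is $K\cap L$.
\end{itemize}
\end{lemma}
\begin{proof}
If $K$ is epigraphical and $k\in\lin K$, then $k\le c$ means $c-k\in s+K$, that is, $k\le c_K$. Conversely, suppose that the greatest element $g(c)$ always exists. For $k_0\in K$ we have $g(c+k_0)-k_0\in K$, and this element is at most $c$. Hence $g(c+k_0)\le g(c)+k_0$. Given $k\in\lin K$ with $k\le c$, choose $k_0\in K$ with $k+k_0\in K$. Then $k+k_0\le g(c+k_0)$, so $k\le g(c)$. Thus $s=c-g(c)$ has the required property.

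a) The first identity is clear from the definition. The second holds because, for $k\in K$, we have $k\le\lambda c$ if and only if $k\le\lambda c_K$.

b) If $c\in L$, then $c_K\in L$. If $l,l'\in L$ and $l-l'\in\lin K$, then $l$ and $l'$ have the same point $s$, so $l-l'=l_K-l'_K$.

c) The greatest element of $K\cap L$ below $c$ is $(c_L)_K$.
\end{proof}

\subsection{Pivots}

\begin{definition}[Pivots]
A {\em pivot} is a maximal face that is epigraphical. Two distinct pivots $M,N$ are {\em linked} if $C\ne M+N$. A family of pivots is {\em independent} if none of them contains the intersection of the others.
\end{definition}

\noindent
If $M,N$ are linked, some extreme ray lies outside $M\cup N$, and its elements $q$ satisfy $q_M=q_N=0$. Conversely, a nonzero $q$ with $q_M=q_N=0$ is not in $M+N$.

\begin{lemma}\label{lem:exch}
Let $M$ and $N$ be distinct pivots. Then:
\begin{itemize}
\item[a)] If $L\not\subset M$ is an epigraphical face, then $M\cap L$ is a pivot of $L$.
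\item[b)] If $q\in C\setminus M$ and $m\in M\setminus N$, then $(q+m)_N\notin M$.
\item[c)] If $q\in C\setminus(M\cup N)$ and $q_M=0$, then $q_N=0$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Let $q\in L\setminus M$ and $m\in\ri M$. Maximality of $M$ gives $\face(q+m)=C$. By Lemma \ref{lem:short} a), $L=\face(q+m_L)$, where $m_L\in M\cap L$. So $M\cap L$ is maximal in $L$, and Lemma \ref{lem:short} b) applies.

b) Let $k\in\ri(M\cap N)$. By a), $M\cap N$ is maximal in $M$, so $m+k\in\ri M$. Hence $\face(q+m+k)=C$, and therefore $\face((q+m)_N+k)=N$. Since $N\not\subset M$, the claim follows.

c) Suppose that $n:=q_N\ne0$. As $\face(q)\cap M=\{0\}$, we have $n\in N\setminus M$. By b), with $M$ and $N$ interchanged, $(q+n)_M\ne0$. This contradicts $\face(q+n)=\face(q)$.
\end{proof}

\subsection{The chart of a pivot}

Let $M$ be a pivot, exposed by $\varphi\in C^*$. Choose $p\in C$ with $\varphi(p)=1$ and $p_M=0$, and a complement $\bX$ of $\lin M$ in $\ker\varphi$. Then $\bE=\R p\oplus\bX\oplus\lin M$ and
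\[
C\cap\{\varphi=1\}=\{\hat x+m\mid x\in D,\ m\in M\},\qquad \hat x:=p+x+F(x),
\]
for a unique map $F:D\subset\bX\to\lin M$, which satisfies $F(0)=0$. We call $F$ a {\em chart} of $M$. Its {\em graph points} $\hat x$ are the $c\in C$ with $\varphi(c)=1$ and $c_M=0$. Other choices of $p$ and $\bX$ reparametrize $F$ affinely and add an affine map. The point $p$ can be taken in any face not contained in $M$. For $z,x\in D$ put
\[
E(z,x):=\face(\hat z+\hat x)\cap M .
\]

\begin{lemma}\label{lem:chart}
The following hold:
\begin{itemize}
\item[a)] $D$ is open and convex, and $F$ is $M$-convex and continuous.
\item[b)] If $u\in M^*$ is strictly positive, then $\{x\in D\mid u(F(x))\le\alpha(1+\|x\|)\}$ is compact for all $\alpha$.
\item[c)] $F$ is $E(z,x)$-convex on $[z,x]$, and $E(z',x')\subset E(z,x)$ for $z',x'\in[z,x]$. For $u\in M^*$, the function $u\circ F$ is affine on $[z,x]$ if and only if $u$ vanishes on $E(z,x)$.
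\end{itemize}
\end{lemma}
\begin{proof}
a) Convexity is inherited from $C$. For $m\in\ri M$, the point $\hat x+m$ is interior to $C$, so $x$ is interior to $D$. The convex functions $u\circ F$ are then continuous, and the $u\in M^*$ separate points.

b) Take a sequence $x_n$ in the set. If $\hat x_n$ were unbounded, a subsequence of $\hat x_n/\|\hat x_n\|$ would converge to a unit vector $m\in C\cap\ker\varphi=M$. Along it $x_n/\|\hat x_n\|\to0$, so $u(m)\le0$, which is impossible. Thus $\hat x_n$ has a cluster point in $C\cap\{\varphi=1\}$, and $x_n$ has one in $D$. It lies in the set by continuity.

c) For $y=\lambda z+(1-\lambda)x$ we have
\[
\lambda\hat z+(1-\lambda)\hat x=\hat y+\big[\lambda F(z)+(1-\lambda)F(x)-F(y)\big].
\]
The bracket is the short of the left side to $M$, and both summands lie in $\face(\hat z+\hat x)$. This gives the inclusion and, applied to subsegments, the convexity. For $\lambda=\frac12$ the bracket lies in $\ri E(z,x)$ by Lemma \ref{lem:short} a), which gives the last claim.
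\end{proof}

\subsection{Matrix-fractional cones}

Let $K$ be a cone, let $\bF\in\{\R,\mathbb C,\mathbb H\}$, and let $W$ be a finite-dimensional left $\bF$-space, possibly zero. We call a real quadratic map $Q:W\to\lin K$ {\em $K$-definite} if
\[
Q(w)\in K\setminus\{0\}\quad(w\ne0),\qquad Q(\lambda w)=|\lambda|^2Q(w)\quad(\lambda\in\bF).
\]
Let $B$ be the symmetric real bilinear map with $B(w,w)=Q(w)$. Extend it to $W^r$ by $B(X,Y)=\sum_iB(X_i,Y_i)$. Since $B(\lambda w,w')=B(w,\bar\lambda w')$, every $A\in H^r(\bF)$ acts $B$-symmetrically on $W^r$. The {\em matrix-fractional cone} is
\[
\cM_r(\bF,Q,K):=\{(A,X,y)\mid A\in H^r_+(\bF),\ X\in AW^r,\ y-B(X,A^\dagger X)\in K\}.
\]
For $\bF=\R$ and $W=\R^n$, the choice $Q(w)=ww^T$, $K=\bS^n_+$ gives \eqref{eq:Schur}. The choice $Q(w)=\frac12\|w\|^2$, $K=\R_+$ gives the epigraph of the matrix-fractional function. For $v\in\bF^r$ and $w\in W$ put
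\[
\nu(v,w):=\big(vv^*,\ (v_1w,\dots,v_rw),\ Q(w)\big).
\]

\begin{proposition}\label{prop:model}
The set $\cM_r(\bF,Q,K)$ is a cone, generated by $K$ and the points $\nu(v,w)$. Its faces $M_i=\{A_{ii}=0\}$ are independent, pairwise linked pivots with intersection $K$. The graph points of $M_1$ are the $\nu(v,w)$ with $v_1=1$.
\end{proposition}
\begin{proof}
Let $P$ be the closed convex set of all $(A,X,y)$ with $A\succeq0$ and
\[
y-2B(X,Y)+B(Y,AY)\in K\quad\text{for all }Y\in W^r .
\]
It contains $K$. It contains $\nu(v,w)$, for which the expression equals $Q(w-v^*Y)$.

For a point of $P$, scaling $Y\in\ker A$ shows that $B(X,Y)=0$ for these $Y$. Now $u\circ B$ is an inner product when $u\in K^*$ is strictly positive, so $X\in AW^r$. Taking $Y=A^\dagger X$ gives $P\subset\cM_r$. Finally, if $A=\sum_kv_kv_k^*$ and $X=AY$, then
\begin{equation}\label{eq:dec}
\sum_k\nu(v_k,v_k^*Y)=(A,X,B(X,A^\dagger X)).
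\end{equation}
This proves the first statement, as pointedness is clear.

If $A_{11}>0$, the first vector in \eqref{eq:dec} can be taken to be $v=Ae_1/\sqrt{A_{11}}$, because $A-vv^*\succeq0$. Then $(A,X,y)\in\nu(v,X_1/\sqrt{A_{11}})+M_1$. Since $\lin M_1=\{Ae_1=0,\ X_1=0\}$, the face $M_1$ is epigraphical with the stated graph points. A functional that vanishes on $M_1$ is affine in $(v_2,\dots,v_r,w)$ on these points. If it is also nonnegative, it is a multiple of $A_{11}$. So $M_1$ is maximal, and likewise each $M_i$. The points $\nu(e_i,0)$ show independence, and the points $\nu(e_i+e_j,0)$ show linkage.
\end{proof}

\section{What do two pivots imply?}\label{sec:two}

In Sections \ref{sec:rays} and \ref{sec:dom}, $M$ and $N$ are linked pivots. Let $K=M\cap N$ and $U=\lin M+\lin N$, and let $\psi\in C^*$ expose $N$. We use a chart of $M$ with $p\in N$ and put
\[
Z:=\{x\in D\mid\hat x\in N\},\qquad W:=\lin Z .
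\]
The set $Z$ is the projection of $N\cap\{\varphi=1\}$ to $\bX$. For $z\in Z$ and $k\in\ri K$ we have $\hat z+k\in\ri N$ by Lemma \ref{lem:exch} a). So $Z$ is open in $W$. It is also closed in $D$, whence
\[
Z=D\cap W,\qquad U=\R p\oplus W\oplus\lin M .
\]
Linkage gives $Z\ne D$, that is, $W\ne\bX$. Let $\cR$ be the set of extreme rays of $M$ not contained in $K$.

\subsection{A correspondence between extreme rays}\label{sec:rays}

\begin{lemma}\label{lem:persp}
Let $x\in D\setminus Z$. Then:
\begin{itemize}
\item[a)] For $z\in Z$ we have $E(z,x)\ne\{0\}$ and $E(z,x)\cap N=\{0\}$.
\item[b)] For $z\in Z$, the face $E(z,x)$ is a ray if and only if $\hat z$ spans an extreme ray. The map $z\mapsto E(z,x)$ is a bijection from the set of these $z$ onto $\cR$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:exch} c), $q:=\hat x$ satisfies $q_M=q_N=0$. For a nonzero face $A$ of $N$ with $A\cap M=\{0\}$, put $A':=(A\vee\face(q))\cap M$. Lemma \ref{lem:short} a) gives $(A\vee\face(q))\cap N=A$, so $A'\cap N=\{0\}$. Lemma \ref{lem:exch} b) gives $A'\ne\{0\}$. For $A=\face(\hat z)$ this is a).

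Define the operation $'$ from faces of $M$ to faces of $N$ in the same way. Both operations preserve inclusion, and $A''\subset A$. Suppose that $A$ is a ray, and let $b$ be an extreme ray of $A'$. Then $\{0\}\ne b'\subset A$, so $b'=A$ and $A'=b''\subset b$. Thus both operations take rays to rays, and on rays they are mutually inverse. If $A'$ is a ray, then every extreme ray $a$ of $A$ has $a'=A'$, so $A$ has only one extreme ray. This proves b).
\end{proof}

For $z\in Z$ and $x\in D\setminus Z$ we call $S=D\cap(z+\R_+(x-z))$ a {\em half-chord}. Its {\em end} is its second endpoint if it is bounded, and its direction otherwise.

Suppose that $\hat z$ is extreme. By Lemmas \ref{lem:chart} c) and \ref{lem:persp} b), the ray $b=E(z,x)$ is the same for all $x\in S\setminus\{z\}$, and $F$ is $b$-convex on $S$. We call $b$ the {\em label} of $S$. On $S$, the map $F$ is an affine map plus a scalar function times a generator of $b$. Lemma \ref{lem:chart} b) therefore shows that, for every $u\in M^*$ not vanishing on $b$,
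\begin{equation}\label{eq:steep}
\frac{u(F(x))}{1+\|x\|}\to+\infty\quad\text{as $x$ runs along $S$ to its end.}
\end{equation}

\begin{lemma}\label{lem:strict}
Every $\hat z$ with $z\in Z$ spans an extreme ray, and every $b\in\cR$ is exposed in $M$.
\end{lemma}
\begin{proof}
By density of the exposed rays, some $b\in\cR$ has the form $M\cap\ker u$ with $u\in M^*$. Let $z\in Z$, and choose $x_n\in D\setminus Z$ with $x_n\to z$. Let $\ell_n$ be an affine minorant of $u\circ F$ that is exact at $x_n$. Subgradients are locally bounded on $D$, so we may assume that $\ell_n\to\ell$, a minorant that is exact at $z$.

By Lemma \ref{lem:persp} b), $x_n$ is an inner point of a half-chord $S_n$ with label $b$. The function $u\circ F$ is affine on $S_n$, hence equal to $\ell_n$ there. Along $S_n$, the function $\psi(\hat x)$ starts at $0$ and tends to $+\infty$ by \eqref{eq:steep}. Pick $y_n\in S_n$ with $\psi(\hat y_n)=1$. Then
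\[
(u+\psi)(F(y_n))=\ell_n(y_n)+1-\psi(y_n)\le\alpha(1+\|y_n\|)
\]
for some $\alpha$ independent of $n$. As $u+\psi$ is strictly positive on $M$, the $y_n$ have a cluster point $y\in D$ by Lemma \ref{lem:chart} b). It satisfies $\psi(\hat y)=1$ and $u(F(y))=\ell(y)$. So $y\notin Z$, and $u\circ F$ is affine on $[z,y]$. Hence $E(z,y)=b$, and $\hat z$ is extreme by Lemma \ref{lem:persp} b).

We have shown that a nonzero face of $N$ meeting $K$ only in $0$ is a ray. By symmetry the same holds for $M$. Now let $b\in\cR$ be arbitrary. It is spanned by a graph point of a chart $F'$ of the pivot $K$ of $M$. Take a strictly positive $u_0\in K^*$ and an affine minorant of $u_0\circ F'$ that is exact at this point. Together they define an element of $M^*$ that extends $u_0$ and vanishes on $b$. The face it exposes meets $K$ only in $0$, so it equals $b$.
\end{proof}

In particular, every half-chord has a label.

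\subsection{The domain of the chart}\label{sec:dom}

\begin{lemma}\label{lem:ends}
Half-chords with the same end have the same label.
\end{lemma}
\begin{proof}
Let $S,S'$ start at $z,z'$ and have labels $b,b'$. Let $u\in M^*$ expose $b$. Since $Z$ is relatively open, $z'=\lambda z+(1-\lambda)z''$ for some $z''\in Z$ and $\lambda\in(0,1)$.

If the common end is a point, every point of $S'$ is a convex combination of $z''$ and a point of the bounded set $S$. If it is a direction $v$, then $z'+tv=\lambda(z+tv/\lambda)+(1-\lambda)z''$. The convex function $u\circ F$ is affine on $S$, so in both cases it has an affine majorant on $S'$. By \eqref{eq:steep}, $u$ vanishes on $b'$.
\end{proof}

\begin{proposition}\label{prop:slab}
For every $h\in\bX\setminus W$ there is $T\in(0,+\infty]$ with
\[
D\cap(W+\R_+h)=W+[0,T)h .
\]
In particular, $Z=W$.
\end{proposition}
\begin{proof}
Let $H=W+(0,\infty)h$, and let $t(\cdot)$ be the coefficient of $h$. Suppose that $e\in H$ is a boundary point of $D$, and let $b$ be the label of $[0,e)$.

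Any $x\in D\cap H$ lies on a half-chord $S$ with label $b$, starting at some $z\in Z$. Take $y\in S\setminus\{z\}$ close to $z$. The line through $e$ and $y$ meets $W$ at a point $z'$ close to $z$, so $z'\in Z$ and $y\in(z',e)$. Lemma \ref{lem:ends} gives $E(z',y)=b=E(z,y)$, and Lemma \ref{lem:persp} b) gives $z'=z$. Hence $S=[z,e)$ and $t(x)<t(e)$.

So every boundary point of $D$ in $H$ has height $T:=\sup\{t(x)\mid x\in D\cap H\}$. The convex set $W+(0,T)h$ meets $D$ and avoids its boundary, so it lies in $D$. Finally, $W\subset D$ because $W$ lies in the closure of $D$ and $0$ in its interior.
\end{proof}

\subsection{The characterization}

\begin{theorem}[Two pivots]\label{th:two}
Let $M,N$ be distinct faces of $C$. Put $K=M\cap N$ and $U=\lin M+\lin N$, and assume that $\dim N>\dim K+1$. The following are equivalent:
\begin{itemize}
\item[i)] $M$ and $N$ are linked pivots.
\item[ii)] $U\ne\bE$, and there is a $K$-definite quadratic map $Q$ on a real space $W\neq\{0\}$ with the following property. For every $h\in\bE\setminus U$, some linear isomorphism $\Phi:\bS^2\times W^2\times\lin K\to U+\R h$ fixes $K$, maps the faces $\{A_{11}=0\}$ and $\{A_{22}=0\}$ of $\cM_2(\R,Q,K)$ onto $M$ and $N$, and satisfies
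\[
\Phi\big(\cM_2(\R,Q,K)\cap\{A_{12}\ge0\}\big)=C\cap(U+\R_+h).
\]
\end{itemize}
\end{theorem}
\begin{proof}
`i)$\Rightarrow$ii)': We keep the notation above. The dimension assumption means that $W\ne\{0\}$. We may take $h\in\bX\setminus W$. Let $T$ be as in Proposition \ref{prop:slab}, with $1/\infty=0$. For $x=w+th$ with $w\in W$ and $t\geq 0$, put
\[
\pi(x):=\frac{x}{1+t/T},\qquad G(x):=(1+t/T)\,F(\pi(x)).
\]
The projective map $\pi$ is a bijection of $W+\R_+h$ onto $D\cap(W+\R_+h)$. For $v\in W+h$, it takes the half-lines $z+\R_+v$ $(z\in W)$ to half-chords with a common end. These have a common label $b_v$. Lemma \ref{lem:persp} b), applied at $\pi(h)$, shows that $v\mapsto b_v$ is a bijection of $W+h$ onto $\cR$.

Passing to the perspective preserves convexity and affinity on segments, in both directions. So $G$ is $M$-convex, and on each of these half-lines it is $b_v$-convex and not affine. Lemmas \ref{lem:strict} and \ref{lem:quad} show that $G$ is a polynomial of degree at most two. We write
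\[
G(w+th)=L(w+th)+Q(w)+tJw+t^2p'
\]
with $L,J$ linear and $Q$ homogeneous quadratic. The map $Q$ is the quadratic part of $F|_W$, so it does not depend on $h$. It takes values in $K$, because $2Q(w)$ is the short to $M$ of $\hat w+\widehat{(-w)}\in N$. It is $K$-definite by Lemma \ref{lem:chart} b).

The ray $b_{w+h}$ is spanned by $m(w):=p'+Jw+Q(w)$. Since $\psi(m(w))>0$ for all $w$, we have $\psi\circ J=0$ and $\psi(p')>0$. If $Jw\in\lin K$, then $m(w)$ and $m(0)$ differ by an element of $\lin K$ and have zero shorts to $K$. They are then equal, and $w=0$. Since $K$ and $\cR$ generate $M$, it follows that $J$ is injective and $\lin M=\R p'\oplus JW\oplus\lin K$. Therefore
\[
\Phi(A,X,y):=A_{11}p+A_{12}(h+Lh+p/T)+A_{22}p'+(X_1+LX_1)+JX_2+y
\]
is an isomorphism onto $U+\R h$. For $t\ge0$ it satisfies
\[
\Phi(\nu((0,1),w))=m(w),\qquad \Phi(\nu((1,t),w))=(1+t/T)\,\widehat{\pi(w+th)} .
\]
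The first identity shows that $\{A_{11}=0\}$ is mapped onto $M$. The second, for $t=0$, shows that $\{A_{22}=0\}$ is mapped onto $N$. Each of the two half-cones consists of its first pivot plus the nonnegative multiples of the graph points it contains. The second identity matches the rays through these graph points, which proves ii).

\smallskip\noindent
`ii)$\Rightarrow$i)': The sets $U+\R_+h$ cover $\bE$ and are invariant under translation by $\lin M$. So $M$ is epigraphical by Proposition \ref{prop:model}. Let $\varphi\in C^*\setminus\{0\}$ vanish on $M$. Evaluating it at the points $\Phi(\nu((1,t),w))$ with $t\geq0$ gives $\varphi\circ\Phi=\alpha A_{11}+\beta A_{12}$ with $\alpha,\beta\ge0$. If $\alpha=0$, then $\varphi$ vanishes on $U$. As $C$ meets every coset of $U$, this would force $\varphi=0$. Hence $\alpha>0$ for every $h$, and $\varphi$ exposes $M$. Thus $M$ is a pivot, and likewise $N$. They are linked because $U\ne\bE$.
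\end{proof}

\section{Three or more pivots}\label{sec:three}

The halves in Theorem \ref{th:two} may meet at an angle (Example \ref{ex:kink}). A third pivot rules this out.

\subsection{The charts are quadratic}

\begin{proposition}\label{prop:quad}
Let $M_1,M_2,M_3$ be independent, pairwise linked pivots. Then $\bE=\sum_{i=1}^3\lin M_i$, and every chart of $M_1$ is a polynomial of degree at most two, defined on all of $\bX$.
\end{proposition}
\begin{proof}
Take a chart of $M_1$ with $p\in M_2\cap M_3$. Section \ref{sec:two} applies with $N=M_j$ for $j=2,3$. It gives proper subspaces $W_j\subset D$ of $\bX$.

By independence, $M_1\cap M_3$ has an extreme ray $b\not\subset M_2$. Let $x\in D\setminus W_2$. There is a half-chord from $W_2$ through $x$ with label $b$. The half-chord from $0$ with the same end also has label $b$. Its nonzero points $x'$ lie in $W_2+(0,\infty)x$ and satisfy $E(0,x')=b\subset M_3$. Lemma \ref{lem:persp} a), for $N=M_3$, then forces $x'\in W_3$. Hence $\bX=W_2+W_3$. This gives the first claim, and $D=\bX$ by convexity.

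Let $v\notin W_2\cup W_3$. Write $v=z'-z$ with $z\in W_2\setminus W_3$ and $z'\in W_3\setminus W_2$. The half-chord $z+\R_+v$ from $W_2$ and the half-chord $z'-\R_+v$ from $W_3$ overlap, and both have the label $b_v:=E(z,z')$. If $u\in M_1^*$ exposes $b_v$, then $u\circ F$ is affine on the line $z+\R v$. Being finite and convex, it is affine on all parallel lines. So $F$ is $b_v$-convex on all of them. Varying $z$ changes $b_v$ by Lemma \ref{lem:persp} b). Lemma \ref{lem:quad} completes the proof.
\end{proof}

\subsection{The classification}\label{sec:class}

Let $M_1,\dots,M_r$, with $r\ge3$, be independent, pairwise linked pivots, and let $K$ be their intersection. For each $i$ take a chart $(\varphi_i,p_i,\bX_i)$ of $M_i$ with $p_i\in\bigcap_{j\ne i}M_j$. By Proposition \ref{prop:quad} we can choose $\bX_i$ so that the chart is a homogeneous quadratic map $Q_i$. Lemma \ref{lem:chart} gives $Q_i(x)\in M_i\setminus\{0\}$ for $x\ne0$.

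\begin{lemma}\label{lem:peirce}
There is a decomposition $\bE=\bigoplus_{0\le i\le j\le r}\bE_{ij}$, where $\bE_{ji}:=\bE_{ij}$, such that $\bE_{00}=\lin K$ and, for $i\ge1$,
\[
\bE_{ii}=\R p_i,\qquad \bX_i=\bigoplus_{j\ne i}\bE_{ij},\qquad Q_i(\bE_{ij})\subset\bE_{jj}\quad(j\neq i).
\]
For distinct $i,j,k$ with $i\ge1$, the formula $a\circ b:=Q_i(a+b)-Q_i(a)-Q_i(b)$ defines a bilinear map $\bE_{ij}\times\bE_{ik}\to\bE_{jk}$. For distinct $i,j\ge1$, the space $\bE_{ij}$ is nonzero and has a Euclidean norm with $Q_i(a)=|a|^2p_j$ and $Q_j(a)=|a|^2p_i$. For $a\in\bE_{ij}$, $b\in\bE_{ik}$ and $c\in\bE_{il}$, with distinct indices and $i,j\geq1$,
\begin{equation}\label{eq:rules}
a\circ(a\circ b)=|a|^2b,\qquad Q_j(a\circ b)=|a|^2Q_i(b),\qquad (a\circ b)\circ(a\circ c)=|a|^2\,b\circ c .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_i$ be the linear map that multiplies $\R p_i$, $\bX_i$ and $\lin M_i$ by $4$, $2$ and $1$. In chart $i$ it sends $\hat x$ to $4\,\widehat{x/2}$, so $\delta_iC=C$.

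Let $j\ne i$. The map $\delta_j$ fixes $p_i$. It preserves $M_i$, which equals $(M_i\cap M_j)\vee\face(p_j)$ by Lemma \ref{lem:exch} a). Since chart $i$ is defined on all of $\bX_i$, the only element of $C^*$ that vanishes on $M_i$ and equals $1$ at $p_i$ is $\varphi_i$. Hence $\varphi_i\circ\delta_j=\varphi_i$. So $\delta_j$ preserves the manifold of graph points of chart $i$, and also its tangent space $\bX_i$ at $p_i$. It follows that $\delta_j$ commutes with $\delta_i$ and with $Q_i$.

Decompose $\bE$ into joint eigenspaces, on which $\delta_i=2^{\mu_i}$ with $\mu\in\{0,1,2\}^r$. If $\mu_i=2$, the space is $\R p_i$, and the other entries of $\mu$ vanish. By the first claim of Proposition \ref{prop:quad}, no $\mu$ with three nonzero entries occurs. So only $\mu=\varepsilon_i+\varepsilon_j$ occurs, where $\varepsilon_1,\dots,\varepsilon_r$ are the unit vectors and $\varepsilon_0=0$. Call this eigenspace $\bE_{ij}$. Then $\bE_{00}=\bigcap_i\lin M_i=\lin K$ by Lemma \ref{lem:short} b). The claims on the ranges of $Q_i$ and $\circ$ follow from $Q_i\circ\delta_j=\delta_j\circ Q_i$.

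Let $i,j\ge1$ be distinct. For $a\in\bE_{ij}$ write $Q_i(a)=|a|^2p_j$; this defines a Euclidean norm. If $x\in\bX_i$ has component $a$ in $\bE_{ij}$, then $\varphi_j(\hat x)=|a|^2$. Linkage therefore gives $\bE_{ij}\ne\{0\}$. For $a\ne0$ and $x=a+b+c$, Lemma \ref{lem:exch} c) shows that $\hat x/|a|^2$ is a graph point of chart $j$. This means that
\[
Q_j(a+a\circ b+a\circ c)=|a|^2\big(p_i+b+c+Q_i(b)+Q_i(c)+b\circ c\big).
\]
Comparing components gives $Q_j(a)=|a|^2p_i$ and \eqref{eq:rules}.
\end{proof}

We need three classical facts, see \cite{Bae} and \cite[Chapter V]{FK}.
\begin{itemize}
\item (Frobenius) A finite-dimensional associative unital real algebra without zero divisors is $\R$, $\mathbb C$ or $\mathbb H$.
\item (Hurwitz) A finite-dimensional unital real algebra with a multiplicative Euclidean norm is $\R$, $\mathbb C$, $\mathbb H$ or the octonions $\mathbb O$.
\item The exceptional symmetric cone $H^3_+(\mathbb O)$ is the closed conical hull of the matrices $vv^*$ with $v\in\mathbb O^3$ and $v_1=1$.
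\end{itemize}

\begin{theorem}[Three or more pivots]\label{th:three}
Let $r\ge3$, and let $M_1,\dots,M_r$ be faces of $C$ with intersection $K$. The following are equivalent:
\begin{itemize}
\item[i)] $M_1,\dots,M_r$ are independent, pairwise linked pivots.
\item[ii)] A linear isomorphism that fixes $K$ and takes each $M_i$ to $\{A_{ii}=0\}$ maps $C$ onto $\cM_r(\bF,Q,K)$, for some $\bF\in\{\R,\mathbb C,\mathbb H\}$ and $K$-definite $Q$, or onto $H^3_+(\mathbb O)\times K$ with $r=3$.
\end{itemize}
\end{theorem}
\begin{proof}
`ii)$\Rightarrow$i)': This is Proposition \ref{prop:model}. The last paragraph of its proof also covers $\mathbb O$, with $W=\{0\}$, because the Cholesky step $A-vv^*\succeq0$ remains valid \cite[Section VI.3]{FK}.

\smallskip\noindent
`i)$\Rightarrow$ii)': Every extreme ray outside $K$ is spanned by a graph point of some chart $i$. For $i\ne1$, the graph points with a nonzero component in $\bE_{1i}$ are dense among these, and they are multiples of graph points of chart $1$ by Lemma \ref{lem:exch} c). So $C$ is the closed conical hull of $K$ and the graph points of chart $1$. The same holds for the cones in ii). It therefore suffices to find linear coordinates, with $A_{ii}=\varphi_i$, in which these graph points are the $\nu(v,w)$ with $v_1=1$.

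Fix unit vectors $e_j\in\bE_{1j}$ for $j\ge2$, and put $W:=\bE_{10}$ and $Q:=Q_1|_W$. By \eqref{eq:rules}, multiplication by a nonzero $a\in\bE_{ij}$ $(i,j\geq1)$ is a bijection $\bE_{ik}\to\bE_{jk}$.

\smallskip\noindent
{\em Case 1: $W\ne\{0\}$.} Give $W$ the squared norm $u\circ Q$, with $u\in K^*$ strictly positive. For distinct $j,k\ge2$, $a\in\bE_{1j}$ and $c\in\bE_{jk}$, define operators on $W$ by
\[
R_j(a)w:=e_j\circ(a\circ w),\qquad R_{jk}(c)w:=e_j\circ(c\circ(e_k\circ w)).
\]
By \eqref{eq:rules}, $R_j(e_j)=I$ and $Q(R_j(a)w)=|a|^2Q(w)$. In particular $R_j(a)^*R_j(a)=|a|^2I$. Polarizing at $e_j$ shows that $R_j(a)+R_j(a)^*\in\R I$. Hence the space $\bF_j:=R_j(\bE_{1j})$ is closed under adjoints.

For $b\in\bE_{1k}$, the last rule in \eqref{eq:rules} gives $(a\circ b)\circ(b\circ w)=|b|^2a\circ w$. Thus $R_{jk}(a\circ b)R_k(b)=|b|^2R_j(a)$, that is,
\begin{equation}\label{eq:prod}
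R_{jk}(a\circ b)=R_j(a)R_k(b)^* .
\end{equation}
Fixing $b\ne0$ shows that $R_{jk}$ is injective with range $\bF_jR_k(b)^*$. Fixing $a=e_j$ shows that this range is $\bF_k$. Taking $b=e_k$, we see that all $\bF_j$ equal one space $\bF$. Taking $b$ arbitrary, we see that $\bF$ is closed under products. Its nonzero elements are invertible, so $\bF$ is $\R$, $\mathbb C$ or $\mathbb H$. The adjoint is the usual conjugation, since $R+R^*$ and $R^*R$ are real for all $R\in\bF$. So $W$ is a left $\bF$-space and $Q$ is $K$-definite.

To a vector with components $c_{ij}\in\bE_{ij}$ assign the coordinates $A_{ii}=\varphi_i(c_{ii})$ and
\[
A_{j1}=R_j(c_{1j}),\quad A_{jk}=R_{jk}(c_{jk})\ \ (2\le j<k),\quad X_1=c_{10},\quad X_j=e_j\circ c_{j0},\quad y=c_{00}.
\]
By \eqref{eq:prod}, the graph point over $a_2+\dots+a_r+w$ becomes $\nu(v,w)$ with $v=(1,R_2(a_2),\dots,R_r(a_r))$.

\smallskip\noindent
{\em Case 2: $W=\{0\}$ and $r\ge4$.} Then $\bE_{j0}=\{0\}$ for all $j\ge1$. Repeat the computation of Case 1 for the indices $1,\dots,r-1$, with the index $r$ in the role of $0$ and $\R_+p_r$ in the role of $K$. The $\bF$-space $\bE_{1r}$ has the same real dimension as $\bE_{2r}$ and $\bE_{12}$, so it can be identified isometrically with $\bF$. The graph points become $(vv^*,vw,|w|^2)$, which is the matrix $\tilde v\tilde v^*$ for $\tilde v=(v,\bar w)$. Hence $C\cong H^r_+(\bF)\times K$, the matrix-fractional cone with $W=\{0\}$.

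\smallskip\noindent
{\em Case 3: $W=\{0\}$ and $r=3$.} Again $\bE_{j0}=\{0\}$ for $j\geq1$. Define a product on $\bE_{23}$ by $(a\circ e_3)(e_2\circ b):=a\circ b$ for $a\in\bE_{12}$ and $b\in\bE_{13}$. It has the unit $e_2\circ e_3$, and the norm is multiplicative by \eqref{eq:rules}. So $\bE_{23}$ is an algebra $\bF\in\{\R,\mathbb C,\mathbb H,\mathbb O\}$. The graph point over $a+b$ becomes $vv^*$ with $v=(1,\,a\circ e_3,\,\overline{e_2\circ b})$. Hence $C\cong H^3_+(\bF)\times K$.
\end{proof}

\subsection{Consequences}\label{sec:cons}

Any independent family of pivots splits into linked ones.

\begin{proposition}\label{prop:split}
Let $M_1,\dots,M_r$ be independent pivots with intersection $K$. Being equal or linked is an equivalence relation on them. For a class $J$ put $C_J:=\bigcap_{i\notin J}M_i$. Then $C=\sum_JC_J$, and this sum is direct modulo $\lin K$. The faces $M_j\cap C_J$ $(j\in J)$ are independent, pairwise linked pivots of $C_J$.
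\end{proposition}
\begin{proof}
Let $M_1$ be linked to $M_2$ and to $M_3$. In a chart of $M_1$, the graph points in $M_2\cup M_3$ lie over two proper affine subspaces. Any other graph point has zero shorts to $M_2$ and $M_3$ by Lemma \ref{lem:exch} c). So $M_2$ and $M_3$ are linked.

The pivots that miss a given extreme ray are pairwise linked, so every extreme ray lies in some $C_J$. This gives the sum, and shows that linkage persists in $C_J$. The other summands lie in $\bigcap_{j\in J}M_j$, whose span meets $\lin C_J$ in $\lin K$ by Lemma \ref{lem:short}. Independence is inherited, and Lemma \ref{lem:exch} a) gives the rest.
\end{proof}

If independent pivots meet in $\{0\}$, then shorting to them one after another reduces every element of $C$ to zero, in whichever order they are used. So the next result describes the cones that admit Cholesky elimination in an arbitrary order.

\begin{corollary}
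If the pivots of $C$ have intersection $\{0\}$, then $C$ is a direct sum of half-lines, cones with two extreme rays that are maximal faces, and irreducible symmetric cones of rank at least three.
\end{corollary}
\begin{proof}
A minimal family of pivots with intersection $\{0\}$ is finite and independent. Apply Proposition \ref{prop:split}. A cone with pivot $\{0\}$ is a half-line. With Lemma \ref{lem:exch} a), this settles the classes with one or two members. For the others use Theorem \ref{th:three}, where $K=\{0\}$ forces $W=\{0\}$.
\end{proof}

We can also answer the question of \cite{GH} for every chart that arises in Theorem \ref{th:three}.

\begin{corollary}
In the situation of Theorem \ref{th:three}, let $F$ be a chart of $M_1$, and put $W=\{0\}$ in the octonionic case. Then $\co(\gph F)$ is closed, and it equals $\Epi{M_1}F$ if and only if $K=\cone Q(W)$.
\end{corollary}
\begin{proof}
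We may take $F=Q_1$. The set $P:=\cone F(\bX_1)$ is closed, since $F$ maps the unit sphere into $M_1\setminus\{0\}$. The map $F$ is $P$-convex. As in \cite[Section 4.4]{GH}, the average of the points of $\gph F$ over $x+h$ and $x-h$ is $(x,F(x)+F(h))$. Hence $\co(\gph F)=\Epi PF$. The explicit form of $C$ gives $M_1=K+P$ and $P\cap K=\cone Q(W)$.
\end{proof}

\subsection{Examples}\label{sec:ex}

\begin{example}[One pivot, and pivots that are not linked]\label{ex:one}
Let $f_1,\dots,f_r:\R^n\to\R$ be convex with $f_i(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Let $C$ be the closure of
\[
\Big\{(t_1,x_1,\dots,t_r,x_r,y)\ \Big|\ t_i>0,\ y\ge\sum_it_if_i(x_i/t_i)\Big\}.
\]
The faces $\{t_i=0\}$ are independent pivots, and no two are linked. The $f_i$ are otherwise arbitrary, so linkage cannot be dropped from either theorem.
\end{example}

\begin{example}[Strictly convex cones]
Let $\dim C\ge3$, and suppose that every nonzero proper face of $C$ is a ray. Then all extreme rays are pivots, and they are pairwise linked. So neither the dimension assumption in Theorem \ref{th:two} nor independence in Theorem \ref{th:three} can be dropped.
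\end{example}

\begin{example}[Halves that meet at an angle]\label{ex:kink}
Let $C=\{Y\in\bS^3\mid Y\succeq|Y_{12}|I\}$. The maps $Y\mapsto Y\mp Y_{12}I$ take its two halves $\{\pm Y_{12}\ge0\}$ onto those of $\bS^3_+=\cM_2(\R,w^2,\R_+)$, and conjugation by $\mathrm{diag}(1,-1,1)$ interchanges the latter. By Theorem \ref{th:two}, $\{Y_{11}=0\}$ and $\{Y_{22}=0\}$ are linked pivots of $C$. However, the face $\{Y_{33}=0\}$ of $C$ has dimension two, and $\bS^3_+$ has no such face. Hence Theorem \ref{th:three} does not extend to $r=2$.
\end{example}

\end{document}
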